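\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On the least condition number of confluent Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $M\times N$ confluent Vandermonde matrices with $n$ complex nodes of
multiplicity $\ell$, and allow any change of basis among the columns of each node.
As $n,\ell\to\infty$, the least possible spectral condition number is
$\exp(\ell\,\Psi(N/M)+o(\ell))$ for an explicit function $\Psi$, and the roots of
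unity attain this rate. For square matrices it equals $2^{\ell+o(\ell)}$. The
exponent $\Psi(N/M)$ vanishes exactly when $N/M\ge\pi/2$. The lower bound is proved
in a non-asymptotic form which also covers unequal multiplicities.
\end{abstract}
\maketitle

\section{Introduction and main result}

Fix distinct nodes $x_1,\dots,x_n\in\C$, positive integers $\ell_1,\dots,\ell_n$
with sum $N$, and a number of rows $M\ge1$.

\begin{defn}
The $M\times N$ \emph{confluent Vandermonde matrix} is $V=[V_1,\dots,V_n]$, where
\[
V_j=\left[\frac{d^i}{dx^i}\,x^k\Big|_{x=x_j}\right]_{0\le k<M,\ 0\le i<\ell_j}.
\]
It has rank $\min(M,N)$. Its \emph{scaled condition number} is
\[
\kappa(V)=\inf_D\frac{\sigma_{\max}(VD)}{\sigma_{\min}(VD)} .
\]
Here $D$ runs over the invertible block diagonal matrices with blocks of sizes
$\ell_1,\dots,\ell_n$, and $\sigma_{\min}$ is the singular value with index
$\min(M,N)$. The rows are not scaled.
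\end{defn}

The infimum over $D$ (cf.\ \cite{Demmel}) makes $\kappa(V)$ independent of the way
the derivatives are normalized. A lower bound for $\kappa(V)$ therefore applies to
every normalization, including the usual one. For $M\ge N$, $\kappa(V)$ measures how
stably $M$ samples of a signal $\sum_jP_j(k)x_j^k$, $\deg P_j<\ell_j$, can be split
into their $n$ components. This is the linear part of the confluent Prony problem.
For $M\le N$, it measures how stably a polynomial of degree less than $M$ is
determined by Hermite data, with the best weights.

Upper bounds for the rows of $V^{-1}$ were found by Gautschi \cite{G62,G63} for
$\ell_j\le2$ and by Batenkov \cite{Bat} for all multiplicities. The latter bound
grows exponentially with $N$, and one would like to know how much growth remains
when the nodes are chosen as well as possible. For simple real nodes this is the
optimal conditioning problem of \cite{G75}, whose exponential rate is determined in
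\cite{Beck}. Lower bounds for real nodes of modest multiplicity are given in
\cite{Li}. For simple complex nodes the roots of unity give a perfectly conditioned
square matrix, and other configurations are studied in \cite{AB,Pan,SU}. Clustered
double nodes on the unit circle are treated in \cite{BD}. We know of no earlier bound
which shows that high multiplicities alone force ill-conditioning for all complex
nodes and all scalings. We prove such a bound, with the exact exponent for every
shape of the matrix.

\begin{defn}
Let $K(b)$ and $E(b)$ be the complete elliptic integrals of the first and second kind
with modulus $b$. Recall that $E$ decreases from $\pi/2$ to $1$ on $[0,1]$. Put
\[
\Psi(\rho)=
\begin{cases}
\dfrac{(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)}{2\rho}, & 0<\rho\le1,\\[2ex]
\dfrac{bK(b)}{E(b)}-\artanh b,\quad\text{where }E(b)=\rho, & 1<\rho<\pi/2,\\[2ex]
0, & \rho\ge\pi/2 .
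\end{cases}
\]
\end{defn}

The function $\Psi$ is continuous, is positive on $(0,\pi/2)$, and satisfies
$\Psi(\rho)\le\min(1,\rho)\log2$, with equality at $\rho=1$. It is asymptotic to
$\rho/2$ as $\rho\downarrow0$ and to $\frac43(1-2\rho/\pi)^{3/2}$ as
$\rho\uparrow\pi/2$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds, with $\rho=N/M$.
\begin{enumerate}
\item For all distinct complex nodes, all multiplicities and all $M$,
\begin{equation}\label{eq:lower}
\log\kappa(V)\ \ge\ \frac Nn\,\Psi(\rho)-C\log\frac{2N}{n}
-\frac Cn\Bigl(\sum_{j=1}^n\ell_j^2\Bigr)^{1/2}.
\end{equation}
\item If $\ell_1=\dots=\ell_n=\ell$ and the nodes are the $n$-th roots of unity, then
\begin{equation}\label{eq:upper}
\log\kappa(V)\ \le\ \ell\,\Psi(\rho)+C\log(2\ell).
\end{equation}
\end{enumerate}
In particular, if all multiplicities equal $\ell$, then uniformly in $M$, $n$ and $\ell$,
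\[
\inf_{x_1,\dots,x_n}\log\kappa(V)
=\ell\,\Psi(\rho)+O\Bigl(\log(2\ell)+\frac{\ell}{\sqrt n}\Bigr).
\]
\end{thm}

Suppose that the multiplicities equal $\ell\ge2$ and $n\ge\ell^2$. The theorem then
gives the optimum up to a power of $\ell$, however large $n$ is. The best square
matrix has $\kappa(V)=2^\ell\ell^{O(1)}$. A condition number polynomial in $\ell$ is
possible if and only if
\[
\frac NM=O\Bigl(\frac{\log\ell}{\ell}\Bigr)\qquad\text{or}\qquad
\frac NM\ge\frac\pi2-O\Bigl(\Bigl(\frac{\log\ell}{\ell}\Bigr)^{2/3}\Bigr).
\]
Thus no fixed oversampling factor stabilizes the linear Prony problem, while Hermite
sampling of high order needs $\pi/2$ data per unknown. The last term of
\eqref{eq:lower} cannot simply be omitted, since $\kappa(V)=1$ for $n=1$. We do not
claim that its order is optimal, or that \eqref{eq:lower} is attained for unequal
multiplicities.

The proof of the lower bound (Section~\ref{sec:proof}) starts from the fact that,
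once its blocks are orthonormalized, $V$ intertwines two Hermitian matrices up to an
error of rank $n$. Such displacement equations give bounds through Zolotarev numbers
when the two spectra are separated \cite{BT}, but here the spectra lie in the same
interval. We use a perturbation determinant instead (Section~\ref{sec:lemmas},
Lemma~\ref{lem:det}). It reduces every configuration of nodes to a single scalar
problem of potential theory.

For the roots of unity the matrix splits into evaluations of polynomials on
equispaced grids, and parts of $\Psi$ are familiar from that setting. Its first
branch is the growth rate of polynomials bounded on such a grid \cite{CR,Rakh}. The
constant $\pi/2$ comes from comparing the uniform and arcsine densities, as in the
theory of bounded interpolation \cite{EKS}. The main content of
Theorem~\ref{thm:main} is that no other nodes and no scaling improve the exponent.
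By comparison, for band-limited functions and bounded multiplicities any density above
the Nyquist rate gives stable sampling \cite{GRS}. In the Fock space, a sequence
whose multiplicities tend to infinity cannot be both sampling and interpolating
\cite{BHKM}, which is a qualitative relative of our case $M=N$.

\section{Technical lemmas}\label{sec:lemmas}

All implied constants are absolute. Eigenvalues and zeros are counted with
multiplicity, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{defn}
Let $I=[-1,1]$ and $d\lambda=dt/2$ on $I$. For an interval $J$ let $\alpha_J$ be its
arcsine probability measure, and write $d\alpha=d\alpha_I=dt/(\pi\sqrt{1-t^2})$. The
potential of a measure $\nu$ is $U^\nu(z)=\int\log|z-t|\,d\nu(t)$.
\end{defn}

Let $S\subset I$ be a finite union of nondegenerate closed intervals and let
$t_*\in I\setminus S$. Let $g\ge0$ be the Green function of
$\overline{\C}\setminus S$ with pole $t_*$, extended by zero to $S$. Let $\omega$ be
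the harmonic measure at $t_*$, a probability measure on $S$. We use the balayage
identity \cite[Section II.4]{ST}
\begin{equation}\label{eq:bal}
g(w)-g(\infty)=U^\omega(w)-\log|w-t_*|,\qquad w\in\C .
\end{equation}
For a polynomial $f$ with $f(t_*+\ii\eps)\ne0$ it gives
\begin{equation}\label{eq:PJ}
\sum_{f(w)=0}\bigl(g(w-\ii\eps)-g(\infty)\bigr)
=\int\log|f(t+\ii\eps)|\,d\omega(t)-\log|f(t_*+\ii\eps)| .
\end{equation}

\begin{lem}\label{lem:det}
Let $A$ and $B$ be Hermitian matrices with spectra in $I$. Let $W$ have full row
rank, with $\sigma=\sigma_{\min}(W)$, and suppose that
\begin{equation}\label{eq:disp}
\rank(AW-WB)\le n,\qquad \|AW-WB\|_F\le\sqrt n .
\end{equation}
Then for every $g$ as above and $0<\eps\le1$,
\[
\sum_{w\in\spec A}g(w-\ii\eps)-\sum_{w\in\spec B}g(w-\ii\eps)
\le n\log\Bigl(1+\frac{6}{\sigma\eps^3}\Bigr).
\]
\end{lem}

\begin{proof}
Put $z_*=t_*+\ii\eps$, $A'=(A-z_*)^{-1}$ and $B'=(B-z_*)^{-1}$. The matrix
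\[
Y=A'W-WB'=-A'(AW-WB)B'
\]
has rank at most $n$, and $\|Y\|_F\le\sqrt n/\eps^2$. Let $W^+$ be the right inverse
of $W$ with norm $1/\sigma$, and set $\widetilde B=B'+W^+Y$. (This is the device used
for pole assignment by Sylvester's equation \cite{BdS}.) Then $W\widetilde B=A'W$. So
$\ker W$ is invariant under $\widetilde B$, and the map induced on the quotient is
similar to $A'$. Define
\[
f(z)=\det\bigl(1-(z-z_*)\widetilde B\bigr),\qquad
f_0(z)=\det\bigl(1-(z-z_*)B'\bigr).
\]
Both polynomials equal $1$ at $z_*$. Since $1-(z-z_*)B'=(B-z)B'$, the zeros of $f_0$
are the eigenvalues of $B$, and $\deg f\le\deg f_0$. The polynomial $f$ is divisible
by $\det(1-(z-z_*)A')$, so its zeros include the eigenvalues of $A$. Apply
\eqref{eq:PJ} to $f$ and $f_0$ and subtract. As $g\ge0$, the difference of sums in
the lemma is at most $\int\log|(f/f_0)(t+\ii\eps)|\,d\omega(t)$.

For $z\in I+\ii\eps$ we have $f(z)/f_0(z)=\det(1-X)$, where
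\[
X=(z-z_*)(B-z_*)(B-z)^{-1}W^+Y,\qquad
\|X\|_F\le2\cdot\frac3\eps\cdot\frac1\sigma\cdot\frac{\sqrt n}{\eps^2}.
\]
At most $n$ singular values $s_i$ of $X$ are nonzero. Hence
$|\det(1-X)|\le\prod(1+s_i)\le(1+\|X\|_F/\sqrt n)^n$, and the lemma follows.
\end{proof}

The next two lemmas are classical in substance.

\begin{lem}\label{lem:disc}
Let $0\le\nu\le\Lambda\alpha_J$ for an interval $J\subset I$ and a number $\Lambda$.
Let $T$ be a monic polynomial with zeros in $I$, whose number of zeros in $[-1,t]$
differs from $\nu([-1,t])$ by at most $3$ for every $t\in I$. Then for $t\in I$ and
$0<\eps\le1/2$,
\[
\log|T(t+\ii\eps)|=U^\nu(t)+O\bigl(\log(1/\eps)+\Lambda\sqrt{\eps/|J|}\bigr).
\]
There is such a $T$ of degree $\lfloor\nu(I)\rfloor$.
\end{lem}

\begin{proof}
The function $v\mapsto\log|t+\ii\eps-v|$ has maximum modulus and total variation
$O(\log(1/\eps))$ on $I$. Integration by parts gives
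$\log|T(t+\ii\eps)|=U^\nu(t+\ii\eps)+O(\log(1/\eps))$. Since
$|t+\ii\eps-v|\ge|t-v|$,
\[
0\le U^\nu(t+\ii\eps)-U^\nu(t)
\le\Lambda\bigl(U^{\alpha_J}(t+\ii\eps)-U^{\alpha_J}(t)\bigr).
\]
The right side is $O(\Lambda\sqrt{\eps/|J|})$, because
$U^\alpha(z)=\log|(z+\sqrt{z^2-1})/2|$ is H\"older continuous of order $1/2$ on $\C$.
For the last claim, put a zero at each point where $\nu([-1,t])$ first reaches a
positive integer.
\end{proof}

\begin{lem}\label{lem:gram}
For integers $1\le d\le L$ let
\[
R_d=\frac{(L+d)!\,(L-d)!}{L!^2}=\prod_{i=1}^d\frac{L+i}{L-i+1}.
\]
Then $\log R_d\le d^2/(L-d+1)$, and every polynomial $P$ of degree less than $d$
satisfies
\[
\max_{[-1,L]}|P|^2\le(R_d-1)\sum_{k=0}^{L-1}|P(k)|^2
\le R_d\log R_d\sum_{k=0}^{L-1}|P(k)|^2 .
\]
\end{lem}

\begin{proof}
The $i$-th factor of $R_d$ is $1+(2i-1)/(L-i+1)$, which gives the first claim. For
the second we use the computation which diagonalizes the Bernstein--Durrmeyer
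operator \cite{Der}. Let $\phi_i$, $i<L$, be the Legendre polynomials on $[0,1]$,
normalized so that $|\phi_i|\le1$ and $\int_0^1\phi_i^2=1/(2i+1)$. For $-1<x<L$ let
$G_i(x)$ be the mean of $\phi_i$ under the Beta distribution with parameters $x+1$
and $L-x$. The mean of $v^r$ is $(x+1)\cdots(x+r)\,L!/(L+r)!$. So $G_i$ is a
polynomial of degree $i$, and $|G_i|\le1$ on $[-1,L]$. For any polynomial $Q$,
\[
\sum_{k=0}^{L-1}G_i(k)Q(k)
=L\int_0^1\phi_i(v)\sum_{k=0}^{L-1}Q(k)\binom{L-1}{k}v^k(1-v)^{L-1-k}\,dv .
\]
If $\deg Q=r<L$, the inner sum has degree $r$, and its leading coefficient is that of
$Q$ times $(L-1)!/(L-1-r)!$. Hence the $G_i$ are orthogonal on $\{0,\dots,L-1\}$, and
with $R_0=1$,
\[
\Bigl(\sum_{k=0}^{L-1}G_i(k)^2\Bigr)^{-1}
=\frac{(2i+1)(L+i)!\,(L-1-i)!}{L!^2}=R_{i+1}-R_i .
\]
Expand $P$ in $G_0,\dots,G_{d-1}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{defn}\label{def:AB}
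For $M\ge2$ let $t_k=-1+2k/(M-1)$ and $A=\operatorname{diag}(t_0,\dots,t_{M-1})$. If
$\ell_j<M$, let the columns of $W_j$ be an orthonormal basis of the column space of
$V_j$, and put
\[
B_j=W_j^*AW_j,\qquad p_j(z)=\det(z-B_j).
\]
\end{defn}

For $x_j\ne0$ that column space consists of the vectors $(P(t_k)x_j^k)_k$ with
$\deg P<\ell_j$. Consequently $p_j$ is the monic orthogonal polynomial of degree
$\ell_j$ for the inner product
\begin{equation}\label{eq:ip}
\langle P,Q\rangle=\sum_{k=0}^{M-1}P(t_k)\overline{Q(t_k)}\,|x_j|^{2k}.
\end{equation}
For $x_j=0$ the column space is spanned by the first $\ell_j$ coordinate vectors. The
next lemma contains all that we need to know about the position of a node.

\begin{lem}\label{lem:block}
Let $0<\delta\le1$, $0<\eps\le1/2$ and $\ell_j\le\delta M/200$. Put
\[
\eta_j=\log\frac{\ell_j}{\delta\eps}+\ell_j\sqrt{\frac\eps\delta}
+\frac{\ell_j^2}{\delta M}.
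\]
For every $x_j\in\C$, at least one of the following holds.
\begin{enumerate}
\item[(a)] Every eigenvalue $w$ of $B_j$ satisfies $|w|\ge1-\delta$.
\item[(b)] There is a continuous concave function $h$ on $I$ such that
$\log|p_j(t+\ii\eps)|=h(t)+O(\eta_j)$ for $t\in I$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $j$. If $x=0$, the eigenvalues are $t_0,\dots,t_{\ell-1}$ and (a)
holds. Otherwise, reversing the order of the rows replaces $x$ by $1/x$ and $t$ by
$-t$. So we may assume that $q=|x|^2\in(0,1]$.

Suppose first that $1-q\ge8\ell/(\delta(M-1))$. In terms of the variable $k$, the
largest eigenvalue of $B$ is the largest mean of $k$ under weights $|P(k)|^2q^k$,
$0\le k<M$, with $\deg P<\ell$. Including the integers $k\ge M$ increases each such
mean. The largest mean then becomes the top eigenvalue of the $\ell\times\ell$ Jacobi
matrix of the Meixner polynomials for the weight $q^k$. Its diagonal entries are
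$(i+(i+1)q)/(1-q)$ and its off-diagonal entries are $i\sqrt q/(1-q)$, with $i<\ell$
\cite[Section 9.10]{KLS}. Its norm is thus at most
$4\ell/(1-q)\le\delta(M-1)/2$, which gives (a).

In the remaining case $1-q\le1/2$, so $|\log q|\le2(1-q)$ and
\[
|x|^k=e^{-a(t_k+1)}\quad\text{with}\quad0\le a\le4\ell/\delta .
\]
Put $r=\min(1,\ell/a)\ge\delta/4$, $J=[-1,-1+2r]$ and $\tau=ar/\ell\in[0,1]$. Let
$\nu$ be the image of $\ell(1-\tau v)\,d\alpha(v)$ under $t=-1+r(v+1)$. It has mass
$\ell$, and $0\le\nu\le2\ell\alpha_J$. We take $h=U^\nu$. The potential of
$(1-\tau v)\,d\alpha(v)$ equals $\tau v-\log2$ for $v\in I$, so $h$ is affine with
slope $a$ on $J$. If $J\ne I$, then $\tau=1$, and to the right of $J$ we have
$h'(t)=a\bigl(1-\sqrt{(v-1)/(v+1)}\bigr)$. Hence $h$ is concave on $I$, and for some
constant $\gamma$,
\begin{equation}\label{eq:h}
h(t)\le a(t+1)+\gamma\ \text{ on }I,\quad\text{with equality on }J .
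\end{equation}
Lemma~\ref{lem:disc} provides a monic $T$ of degree $\ell$ with real zeros such that
$\log|T(t+\ii\eps)|=h(t)+O(\eta)$ on $I$. Note that $|T(t)|\le|T(t+\ii\eps)|$. By
\eqref{eq:h} and the minimality of $p$ in the norm of \eqref{eq:ip},
\begin{equation}\label{eq:normT}
\|p\|\le\|T\|\le\sqrt M\,e^{\gamma+O(\eta)} .
\end{equation}

On $J$ we have $0\le a(t+1)\le2\ell$. There the Taylor polynomial of $e^{-a(t+1)}$ at
$-1$, of degree $10\ell-1$, has relative error at most
$e^{2\ell}(2\ell)^{10\ell}/(10\ell)!\le1/2$. The interval $J$ contains
$L\ge\delta M/8\ge22\ell$ of the points $t_k$. Apply Lemma~\ref{lem:gram}, with
$d=11\ell$, to the product of $p$ and this Taylor polynomial. We obtain
\[
\max_{t\in J}|p(t)|e^{-a(t+1)}\le e^{O(\eta)}\|p\|/\sqrt M .
\]
The function $\log|p|-h$ is subharmonic on $\overline{\C}\setminus J$, so
\eqref{eq:h} and the maximum principle give
\begin{equation}\label{eq:BW}
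\log|p(z)|\le h(z)-\gamma+\log\bigl(\|p\|/\sqrt M\bigr)+O(\eta),\qquad z\in\C .
\end{equation}
As in Lemma~\ref{lem:disc}, $h(t+\ii\eps)=h(t)+O(\eta)$. Hence \eqref{eq:normT} and
\eqref{eq:BW} yield the upper estimate in (b). Letting $z\to\infty$ in \eqref{eq:BW}
and using \eqref{eq:normT} again, we also get $\|T\|\le e^{O(\eta)}\|p\|$.

Finally let $z\in I+\ii\eps$. The quotient $(T(z)p(t)-p(z)T(t))/(z-t)$ is a polynomial
in $t$ of degree less than $\ell$, so it is orthogonal to $p$. Thus
\[
T(z)\Bigl\langle\frac{p}{z-t},p\Bigr\rangle
=p(z)\Bigl\langle\frac{T}{z-t},p\Bigr\rangle .
\]
The imaginary part of the inner product on the left has modulus at least
$\eps\|p\|^2/5$. The inner product on the right has modulus at most
$\|T\|\|p\|/\eps$. Therefore $|p(z)|\ge e^{-O(\eta)}|T(z)|$, which is the lower
estimate in (b).
\end{proof}

We now compute the two Green functions which produce $\Psi$.

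\begin{lem}\label{lem:green}
\leavevmode
\begin{enumerate}
\item Let $0<b<1$, $S=[-1,-b]\cup[b,1]$ and $t_*=0$. Then $g(\infty)=\artanh b$ and
$\int g\,d\lambda=bK(b)$. Moreover $g(t-\ii\eps)\le g(\infty)$ for real $|t|\ge3/4$
and $0<\eps\le1/4$. For $1\le\rho<\pi/2$,
\begin{equation}\label{eq:sup}
\sup_{0<b<1}\bigl(bK(b)-\rho\artanh b\bigr)=\rho\Psi(\rho).
\end{equation}
\item Let $0<\rho<1$, $b=\sqrt{1-\rho^2}$ and $S=[-b,b]$. Let $\bar g$ be the average
of the Green functions with poles $1$ and $-1$. Then $\bar g(\infty)=\artanh\rho$ and
$\int\bar g\,d\lambda=-\frac12\log(1-\rho^2)$. Moreover
$\bar g(t-\ii\eps)\ge\bar g(\infty)$ for real $|t|\ge1-\rho^2/8$ and
$0<\eps\le\rho/2$.
\end{enumerate}
\end{lem}

\begin{proof}
All square roots are principal.

(1) Let $s(w)=\sqrt{(b^2-w^2)/(1-w^2)}$. The function $\frac12\log|(s+b)/(s-b)|$
vanishes on $S$. It is harmonic elsewhere, apart from the singularity $-\log|w|$ at
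$0$. So it equals $g$, and $g(\infty)=\artanh b$. The map $t\mapsto s(t)$ is a
decreasing involution of $[0,b]$, and integration by parts gives
\[
\int g\,d\lambda=\int_0^b\artanh\frac{s(t)}b\,dt
=\int_0^b\sqrt{\frac{b^2-s^2}{1-s^2}}\;\frac{b\,ds}{b^2-s^2}=bK(b).
\]
Since $\omega$ is symmetric, \eqref{eq:bal} reads
$g(w)-g(\infty)=\frac12\int\log(|w^2-v^2|/|w^2|)\,d\omega(v)$. The integrand is
nonpositive if $\operatorname{Re}w^2\ge1/2$, which holds at the stated points. The
derivative of $bK(b)-\rho\artanh b$ is $(E(b)-\rho)/(1-b^2)$, and this proves
\eqref{eq:sup} for $\rho>1$. For $\rho=1$ the supremum is the limit as $b\to1$. It
equals $\log2$, because $K(b)=\log(4/\sqrt{1-b^2})+o(1)$.

(2) In the same way $\bar g=\frac12\log|(s+\rho)/(s-\rho)|$, now with
$s(w)=\sqrt{1-b^2/w^2}$. Hence $\bar g(\infty)=\artanh\rho$, and
\begin{align*}
\int\bar g\,d\lambda
&=\int_0^\rho\Bigl(1-\frac b{\sqrt{1-s^2}}\Bigr)\frac{\rho\,ds}{\rho^2-s^2}\\
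&=\lim_{s\uparrow\rho}\Bigl(\artanh\frac s\rho-\artanh\frac{bs}{\rho\sqrt{1-s^2}}\Bigr)
=-\frac12\log(1-\rho^2).
\end{align*}
The average $\bar\omega$ of the two harmonic measures is symmetric, so
$\bar g(w)-\bar g(\infty)=\frac12\int\log(|w^2-v^2|/|w^2-1|)\,d\bar\omega(v)$. The
integrand is nonnegative if $\operatorname{Re}w^2\ge(1+b^2)/2=1-\rho^2/2$, which holds
at the stated points.
\end{proof}

\begin{lem}\label{lem:mu}
For every $\rho\ge1$ there is a measure $\mu$ on $I$ of mass $\rho$ such that
\[
\lambda\le\mu\le\tfrac\pi2\rho\,\alpha,\qquad
\max_IU^\mu-\min_IU^\mu=\rho\Psi(\rho).
\]
\end{lem}

\begin{proof}
For $\rho\ge\pi/2$ take $\mu=\rho\alpha$. For $\rho=1$ take $\mu=\lambda$, whose
potential on $I$ is $\frac12\bigl((1+t)\log(1+t)+(1-t)\log(1-t)\bigr)-1$. Otherwise
let $E(b)=\rho$, take $S$, $s$ and $g$ as in Lemma~\ref{lem:green}(1), and put
\[
F(z)=\frac{s(z)}2\int_{-b}^b\sqrt{\frac{1-v^2}{b^2-v^2}}\;\frac{dv}{z-v}.
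\]
This function is analytic off $I$ and is asymptotic to $\rho/z$ at infinity. It has
at most inverse square root singularities at $\pm b$ and $\pm1$. It is therefore the
Cauchy transform of an even measure $\mu$ of mass $\rho$, with density
$-\pi^{-1}\operatorname{Im}F(t+\ii0)$. On $(-b,b)$ the density is $1/2$. On $(b,1)$
it is
\[
\frac12\int_{-b}^b\sqrt{\frac{1-v^2}{1-t^2}}\cdot
\frac{\sqrt{t^2-b^2}}{\pi(t-v)\sqrt{b^2-v^2}}\,dv .
\]
The second factor is a probability density in $v$, so this value lies between $1/2$
and $1/(2\sqrt{1-t^2})$. Hence $\lambda\le\mu\le\frac\pi2\alpha$.

The derivative of $U^\mu$ along $I$ is $\operatorname{Re}F(t+\ii0)$. It vanishes
inside $S$, where $s$ is purely imaginary. For $|t|<b$ the principal value of
$\int_{-b}^b(t-v)^{-1}(b^2-v^2)^{-1/2}\,dv$ is zero. We may thus replace
$\sqrt{1-v^2}$ by $\sqrt{1-v^2}-\sqrt{1-t^2}$, and after discarding an odd term we get
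\[
\operatorname{Re}F(t+\ii0)=\frac{t\,s(t)}2\int_{-b}^b
\frac{dv}{\bigl(\sqrt{1-v^2}+\sqrt{1-t^2}\bigr)\sqrt{b^2-v^2}} .
\]
So the even function $U^\mu$ increases on $[0,b]$ and is constant on $S$. Integrating
\eqref{eq:bal} against $\mu$ gives
\[
U^\mu(b)-U^\mu(0)=\int g\,d\mu-\rho g(\infty)=bK(b)-\rho\artanh b=\rho\Psi(\rho),
\]
because $g=0$ on $S$ and $\mu=\lambda$ on $(-b,b)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection*{The lower bound}
Put
\[
m=\frac Nn,\qquad H=\Bigl(\sum_j\ell_j^2\Bigr)^{1/2},\qquad
\delta=\frac{\min(1,\rho)^2}{8},\qquad\eps=\frac1{(2m)^4}.
\]
Since $\kappa(V)\ge1$ and $\Psi(\rho)\le\min(1,\rho)$, we may assume that
$1/m\le\rho<\pi/2$. Then $N\Psi(\rho)\le16\delta M$, so \eqref{eq:lower} is also
trivial, for large $C$, unless $H\le\delta M/200$. We assume this as well.
Lemma~\ref{lem:block} now applies to every node. We have $\delta\ge1/(8m^2)$,
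$\sqrt{\eps/\delta}\le1/m$ and $\sum_j\log\ell_j\le n\log m$. Hence
\begin{equation}\label{eq:err}
\sum_j\eta_j=O(\mathcal E),\qquad\text{where }\ \mathcal E=n\log(2m)+H .
\end{equation}

With the notation of Definition~\ref{def:AB}, let $W=[W_1,\dots,W_n]$ and
$B=B_1\oplus\dots\oplus B_n$. The $j$-th block of $AW-WB$ is $(1-W_jW_j^*)AW_j$. Its
norm is at most $1$. Its rank is at most $1$, because $A$ multiplies $P(t)$ by $t$
(for $x_j=0$ the block is zero). So \eqref{eq:disp} holds. Each scaled matrix $VD$
equals $WD'$ for a block diagonal $D'$, and
$\|D'\|=\max_j\|W_jD'_j\|\le\sigma_{\max}(VD)$. Since
$\sigma_{\min}(VD)\le\sigma_{\min}(W)\|D'\|$, we get $\sigma_{\min}(W)\ge1/\kappa(V)$.
The right side of the inequality in Lemma~\ref{lem:det}, for $W$ or for $W^*$, is
therefore at most
\begin{equation}\label{eq:rhs}
n\log\kappa(V)+O(\mathcal E).
\end{equation}

Next apply Lemma~\ref{lem:disc} to $\det(z-A)$ and $\nu=M\lambda$. As
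$M\sqrt\eps\le n$, it gives $\log|\det(t+\ii\eps-A)|=MU^\lambda(t)+O(\mathcal E)$ on
$I$. By \eqref{eq:PJ}, \eqref{eq:bal} and Fubini's theorem,
\begin{equation}\label{eq:sumA}
\sum_{w\in\spec A}g(w-\ii\eps)=M\int g\,d\lambda+O(\mathcal E),
\end{equation}
uniformly in $S$ and $t_*$.

\emph{The case $M\le N$.} Take $g$ from Lemma~\ref{lem:green}(1), with any
$b\in(0,1)$. We claim that for each $j$,
\begin{equation}\label{eq:wide}
\sum_{w\in\spec B_j}\bigl(g(w-\ii\eps)-g(\infty)\bigr)\le O(\eta_j).
\end{equation}
In case (a) of Lemma~\ref{lem:block} every term is nonpositive, by
Lemma~\ref{lem:green}(1). In case (b), formula \eqref{eq:PJ} shows that the sum is
$\int h\,d\omega-h(0)+O(\eta_j)$. Here $\int h\,d\omega\le h(0)$, since $h$ is concave
and $\omega$ is symmetric. This proves the claim. The matrix $W$ has full row rank,
so Lemma~\ref{lem:det} and \eqref{eq:err}--\eqref{eq:wide} yield
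\[
M\,bK(b)-N\artanh b\le n\log\kappa(V)+O(\mathcal E).
\]
The error does not depend on $b$. By \eqref{eq:sup} the supremum of the left side is
$N\Psi(\rho)$, and \eqref{eq:lower} follows.

\emph{The case $M>N$.} Take $\bar g$ from Lemma~\ref{lem:green}(2). This time
\[
\sum_{w\in\spec B_j}\bigl(\bar g(w-\ii\eps)-\bar g(\infty)\bigr)\ge-O(\eta_j).
\]
Indeed, in case (a) every term is nonnegative. In case (b) the sum is
\[
\int h\,d\bar\omega-\frac{h(1)+h(-1)}2+O(\eta_j),
\]
where $\bar\omega$ is symmetric and $h(t)+h(-t)\ge h(1)+h(-1)$ by concavity. Now $W^*$
has full row rank. Apply Lemma~\ref{lem:det} to $W^*$, with $A$ and $B$ interchanged,
for each of the poles $\pm1$, and average. Together with
\eqref{eq:err}--\eqref{eq:sumA} this gives
\[
N\artanh\rho+\frac M2\log(1-\rho^2)\le n\log\kappa(V)+O(\mathcal E).
\]
The left side equals $N\Psi(\rho)$, so \eqref{eq:lower} is proved.

\subsection*{The upper bound}
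Let $x_j=\zeta^j$ with $\zeta=e^{2\pi\ii/n}$. If $M=1$ then $\kappa(V)=1$, so assume
that $M\ge2$. Let $\mathcal P$ be the space of polynomials of degree less than
$\ell$, with the root mean square norm $\|\cdot\|_2$ on the interval $[0,M-1]$.
Expansion in Legendre polynomials shows that
\[
\|P\|_2\le\max_{[0,M-1]}|P|\le\ell\|P\|_2 .
\]
Choose $D$ so that $VD$ represents, in orthonormal bases, the map
\[
\mathcal P^n\to\C^M,\qquad(P_1,\dots,P_n)\mapsto
\Bigl(n^{-1/2}\sum_jP_j(k)\zeta^{jk}\Bigr)_{0\le k<M}.
\]
The discrete Fourier transform in $j$ is unitary on $\mathcal P^n$. It turns this map
into the direct sum of the maps $Z_c$, $0\le c<n$, where $Z_c$ evaluates
$P\in\mathcal P$ at the integers $k\equiv c\pmod n$ in $[0,M-1]$. The number $L=L(c)$
of these integers satisfies $|L-L_0|<1$, where $L_0=M/n=\ell/\rho$. In the variable
$(k-c)/n$ they become $0,\dots,L-1$, and $[0,M-1]$ becomes a subinterval of $[-1,L]$.
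In all cases $\|Z_c\|\le\ell\sqrt L$.

\emph{The case $M\ge N$.} Here $L\ge\ell$ for each $c$. By Lemma~\ref{lem:gram},
\[
\sigma_{\min}(Z_c)^{-2}\le R_\ell\log R_\ell\le R_\ell\,\ell^3/L .
\]
Every factor of $R_\ell$ is at most $2\ell$. For $i\le\ell-2$ the $i$-th factor is
also at most $(L_0+v)/(L_0-v)$ for all $v\in(i+1,i+2)$. Consequently
\[
\log R_\ell\le2\log(2\ell)+\int_0^\ell\log\frac{L_0+v}{L_0-v}\,dv
=2\log(2\ell)+2\ell\Psi(\rho).
\]
The numbers $L(c)$ differ by a factor of at most $2$. We conclude that
$\kappa(V)^2\le8\ell^7e^{2\ell\Psi(\rho)}$.

\emph{The case $M<N$.} Here $L\le\ell$ for each $c$. Classes with $L=0$ contribute no
rows and can be ignored. Map $[-1,L]$ affinely onto $I$, and let $v_1,\dots,v_L$ be
the images of $0,\dots,L-1$. Put $\chi(t)=\prod_i(t-v_i)$ and $\eps=(2\ell)^{-2}$.

Take $\mu$ from Lemma~\ref{lem:mu}. Let $Q$ be the polynomial which
Lemma~\ref{lem:disc} associates with $L_0(\mu-\lambda)$. Its degree is
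$\lfloor\ell-L_0\rfloor\le\ell-L$. The same lemma applies to $\chi$ and $L_0\lambda$,
so
\begin{equation}\label{eq:chiQ}
\log|(\chi Q)(t+\ii\eps)|=L_0U^\mu(t)+O(\log(2\ell)),\qquad t\in I .
\end{equation}
The polynomials
\[
f_i(t)=\frac{Q(t+\ii\eps)}{Q(v_i+\ii\eps)}\prod_{r\ne i}\frac{t-v_r}{v_i-v_r},
\qquad1\le i\le L,
\]
have degree less than $\ell$. Each $f_i$ equals $1$ at $v_i$ and vanishes at the other
$v_r$. The spacing of the $v_r$ is $2/(L+1)\ge\eps$, whence
$\prod_{r\ne i}|v_i+\ii\eps-v_r|/|v_i-v_r|=O(1)$. Also $|t-v_r|\le|t+\ii\eps-v_r|$ and
$\eps\le|t+\ii\eps-v_i|$ for $t\in I$. By \eqref{eq:chiQ} and Lemma~\ref{lem:mu},
\[
|f_i(t)|\le O(1)\,\frac{|(\chi Q)(t+\ii\eps)|}{|(\chi Q)(v_i+\ii\eps)|}
\le(2\ell)^{O(1)}e^{\ell\Psi(\rho)},\qquad t\in I .
\]
Thus each $Z_c$ has a right inverse of norm at most
$(2\ell)^{O(1)}e^{\ell\Psi(\rho)}$, while $\|Z_c\|\le\ell^{3/2}$. This proves
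\eqref{eq:upper}, and with it the theorem. \qed

\end{document}
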